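# NEARLY SHARP ITERATION BOUNDS FOR THE CONJUGATE GRADIENT ALGORITHMS OF POLYAK AND O'LEARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polyak's conjugate gradient algorithm and O'Leary's scaled version of it minimize a quadratic in $n$ variables, with positive definite matrix $A$, subject to bounds. Both are known to terminate in exact arithmetic. We show that Polyak's algorithm makes $O(n\kappa)$ outer iterations, where $\kappa$ bounds the condition number of $A$, for every linear term, set of bounds and feasible starting point. The same holds for the scaled algorithm with any positive definite scaling, provided that no variable has two finite bounds, or that the algorithm restarts after a blocked steepest descent step.

The bound is sharp up to a power of $\log\kappa$ when $\kappa$ is large and $n\ge 6\log_2\kappa+4$. If $\kappa$ is unrestricted, both algorithms can need exponentially many outer iterations. The examples are linear complementarity problems, and they come with a scaling matrix $M$ for which the condition number of $M^{-1}A$ is arbitrarily close to one.

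## 0. Introduction

We study two algorithms for the problem

$$\min_x\ f(x)=\tfrac12x^TAx-x^Tb,\qquad c\le x\le d, \tag{1}$$

in which $A$ is a symmetric positive definite matrix of order $n$ and some bounds may be infinite. Polyak's algorithm [13] holds a set of variables at their bounds, applies conjugate gradients to the others, and then revises the set. O'Leary [12] added a scaling matrix to the conjugate gradient iteration. Her Theorem 1 states that Polyak's algorithm terminates, and its proof covers the scaled algorithm as well. That proof counts the faces of the feasible set, and so allows up to $3^n$ outer iterations.

In Section 1 we replace this count by $O(n\kappa)$, where $\kappa$ is the condition number of $A$. No nondegeneracy is assumed. Polyak's algorithm needs no change. The scaled algorithm needs none if each variable has at most one finite bound, and otherwise we alter one of its restart decisions. In Section 2 we construct problems and starting points which show that, for large $\kappa$ and $n\ge6\log_2\kappa+4$, the bound cannot be lowered by more than a power of $\log\kappa$. The same construction gives $2^{\Omega(n)}$ outer iterations, even with a nearly perfect scaling matrix. Section 3 compares these results with earlier ones, of which the closest is due to Fujishige, Kitahara, and Végh [6]. Section 4 contains concluding remarks.

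Arithmetic is exact throughout. The extreme eigenvalues of $A$ are $\lambda$ and $\Lambda$, so that $\kappa=\Lambda/\lambda$. The solution of (1) is $x^*$, and the residual at $x$ is $r=b-Ax$. An index set used as a subscript selects a subvector or submatrix, and subvectors are extended by zeros where necessary. Unmarked norms are Euclidean. We assume $c_j<d_j$ for all $j$.

## 1. A Bound on the Number of Outer Iterations

We first restate the algorithms of [12, Section 1]. They begin at any feasible point.

**Outer Iteration.** Stop if $x$ is optimal. Otherwise put

$$I=\{j:x_j=c_j,\ r_j<0\}\cup\{j:x_j=d_j,\ r_j>0\},$$

let $J$ be the complement of $I$, and perform the inner iteration.

**Inner Iteration.** Repeat the following until $J$ is empty or $r_J=0$.

(a) Choose a direction $p$ supported on $J$.

(b) Let $a_{cg}=r^Tp/p^TAp$, and let $a_{max}$ be the longest feasible step along $p$. Replace $x$ by $x+\min(a_{cg},a_{max})\,p$.

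(c) Move from $J$ to $I$ every index whose variable is now at a bound.

We consider three rules for (a).

- **Algorithm P** (Polyak). The first step, and each step following a reduction of $J$, is a steepest descent step, $p=r_J$. Otherwise $p=r_J+(\|r_J\|^2/\|r_J^{old}\|^2)\,p^{old}$.
- **Algorithm S** (O'Leary). A cycle opens with one steepest descent step. Whether or not this reduces $J$, the next direction is $\bar M^{-1}r_J$, where $\bar M$ is symmetric and positive definite. The scaled conjugate gradient recurrence then runs until $J$ is reduced, and a new cycle begins.
- **Algorithm S′.** This is Algorithm S, except that a new cycle also begins if the steepest descent step reduces $J$.

Let $N$ be the number of outer iterations that start at a nonoptimal point. The halting test in [12] can add one final pass in which $x$ does not move, and we do not count it.

Following [6], we call a feasible point *stable* if $r_j=0$ whenever $c_j<x_j<d_j$. Such a point minimizes $f$ when the variables at their bounds are held fixed. There are therefore at most $3^n$ stable points, and at most $2^n$ in the linear complementarity case $c=0$, $d=\infty$. Every step decreases $f$, and every outer iteration ends at a stable point.

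Let $\Delta(x)=f(x)-f(x^*)$ and $y^*=Ax^*-b$. To each finite bound $e\in\{c_j,d_j\}$ assign the weight

$$\varphi_{j,e}=y_j^*(e-x_j^*)+\tfrac12\Lambda(e-x_j^*)^2 .$$

Both terms are nonnegative, by the optimality conditions. Let $\Phi(x)$ be the total weight of the bounds attained at $x$, and let $\nu\le2n$ be the number of finite bounds.

**Lemma 1** At every stable point, $\Phi/\kappa\le\Delta\le\Phi$.

Proof: For feasible $x$,

$$\Delta(x)=\sum_jy_j^*(x_j-x_j^*)+\tfrac12(x-x^*)^TA(x-x^*), \tag{2}$$

and each term of the sum is nonnegative. Bounding the quadratic part below by $\frac12\lambda\|x-x^*\|^2$ gives $\Delta\ge\Phi/\kappa$.

Let $x'$ agree with $x$ in the variables that are at bounds, and with $x^*$ in the others. Stability gives $\Delta(x)\le\Delta(x')$, and (2) gives $\Delta(x')\le\Phi(x)$. ∎

**Lemma 2** Let $\theta>0$. Suppose that each outer iteration from a nonoptimal stable point $x$ ends at a point $x'$ with

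$$\frac1{\Delta(x')}\ge\frac1{\Delta(x)}+\frac\theta{\Phi(x)}, \tag{3}$$

where $1/0=\infty$. Then $N\le1+\nu(1+\kappa/\theta)$.

Proof: To each such iteration assign the interval $[1/\Delta,\ 1/\Delta+\theta/\Phi)$, with $\Delta$ and $\Phi$ taken at its starting point. By (3) these intervals are disjoint. Charge each bound attained at that point its weight times the length of the interval. The charges for one iteration add up to $\theta$.

If a bound of weight $\varphi>0$ is charged, then $\varphi\le\Phi$. By Lemma 1 the right end of the interval is at most $(\kappa+\theta)/\Phi\le(\kappa+\theta)/\varphi$. Hence this bound is charged at most $\kappa+\theta$ over the whole run. All outer iterations after the first start at stable points, so $\theta(N-1)\le\nu(\kappa+\theta)$. ∎

It remains to establish (3). With two-sided bounds, a variable with a narrow range can make a step arbitrarily short. We therefore estimate the opening steps together.

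**Lemma 3** Let an outer iteration start at a nonoptimal stable point with residual $r$ and initial set $J$. Put

$$G=\sum_{j\in J,\ r_j\ne0}\min\{r_j^2/\Lambda,\ |r_j|(d_j-c_j)\}.$$

In Algorithms P and S′, the iteration decreases $f$ by at least $G/16$. If no variable has two finite bounds, the decrease is at least $G/2$ in all three algorithms.

Proof: Each variable in the sum is at a bound, and its residual points into its range. For a steepest descent step, $a_{cg}\ge1/\Lambda$. If no variable has two finite bounds, the first step is unobstructed and gains at least $\|r_J\|^2/(2\Lambda)=G/2$.

In general, Algorithms P and S′ continue with steepest descent steps at least until one has length $a_{cg}$ or the inner iteration ends. Parametrize the resulting polygonal path by accumulated step length $t$, and let $p(t)$ be its velocity for $0\le t\le1/\Lambda$. If the inner iteration ends sooner, put $p(t)=0$ for the remaining time. Define

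$$H=\int_0^{1/\Lambda}\|p(t)\|^2dt,\qquad v_j=\int_0^{1/\Lambda}|(Ap(t))_j|\,dt .$$

An initial portion of a step, of length $a\le1/\Lambda$, gains $a\|p\|^2-\frac12a^2p^TAp\ge\frac12a\|p\|^2$. The whole iteration therefore gains at least $H/2$. Also

$$\|v\|\le\int_0^{1/\Lambda}\|Ap(t)\|\,dt\le(\Lambda H)^{1/2}.$$

Thus the indices with $v_j\ge|r_j|/2$ contribute at most $4\|v\|^2/\Lambda\le4H$ to $G$.

If $v_j<|r_j|/2$, the $j$-th residual keeps its sign and exceeds $|r_j|/2$ in modulus along the path. The variable $x_j$ then moves inward with at least that speed until $t=1/\Lambda$ or until it meets its other bound. Consequently

$$\int_0^{1/\Lambda}p_j(t)^2dt\ge\frac{|r_j|}2\min\Big\{\frac{|r_j|}{2\Lambda},\ d_j-c_j\Big\},$$

and these indices also contribute at most $4H$. Hence $G\le8H$. ∎

**Theorem 1** For every problem (1) and every feasible starting point, Algorithms P and S′ satisfy

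$$N\le1+\nu(48\kappa+1).$$

If no variable has two finite bounds, then Algorithms P, S, and S′ satisfy

$$N\le1+\nu(4\kappa+1).$$

The positive definite scaling matrices are arbitrary.

Proof: Consider an iteration from a nonoptimal stable point $x$ to $x'$. By convexity and the definition of $I$,

$$\Delta\le r^T(x^*-x)\le\sum_{j\in J}|r_j|\,|x_j^*-x_j| .$$

Write $G=G_1+G_2$, where $G_1$ collects the terms whose minimum is $|r_j|(d_j-c_j)$. Only variables at bounds have $r_j\neq0$, and for these $\Lambda\sum(x_j^*-x_j)^2\le2\Phi$. The Cauchy–Schwarz inequality gives

$$\Delta\le G_1+(2\Phi G_2)^{1/2}.$$

If $G_1\le\Phi$, the right side is at most $(\Phi G_1)^{1/2}+(2\Phi G_2)^{1/2}\le(3\Phi G)^{1/2}$. If $G_1>\Phi$, then $G>\Phi\ge\Delta^2/\Phi$ by Lemma 1. In either case $G\ge\Delta^2/(3\Phi)$. When no variable has two finite bounds, $G_1=0$ and $G\ge\Delta^2/(2\Phi)$.

Lemma 3 now yields

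$$\Delta(x)-\Delta(x')\ge\theta\,\Delta(x)^2/\Phi(x), \tag{4}$$

with $\theta=1/48$ and $\theta=1/4$ respectively. This implies (3), and Lemma 2 applies. ∎

By (4) and Lemma 1, each outer iteration after the first multiplies $\Delta$ by at most $1-\theta/\kappa$. An inner iteration spends at most $|J|+1$ steps on each set $J$, so Theorem 1 also bounds the total number of steps by $O(n^3\kappa)$.

## 2. Problems Which Require Many Outer Iterations

We construct a polygonal path with about $3\cdot2^m$ edges, described by $O(m)$ inequalities, and a quadratic program with a stable point near each vertex. The algorithms release enough variables to leave the path. We arrange that all but one of the released slack variables are driven straight back to their bounds, so that each outer iteration advances by one edge.

The path is obtained by repeated folding, an idea familiar from the Klee–Minty cube [9] and from Ben-Tal and Nemirovski [2]. Its proportions follow the version of that cube due to Kitahara and Mizuno [8], in which all pivots make equal progress.

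In this section $m$ exceeds a sufficiently large absolute constant, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and

$$\rho=m^{-6},\qquad\varepsilon=\rho^{12},\qquad\mu=2^{-m-4}.$$

### 2.1 A Folded Path

For the four slopes $a\in\{\pm1,\pm(1-\rho)\}$, let $\psi_a(u)=au+1-|a|$, and put $\psi=\max_a\psi_a$. The function $\psi$ has breakpoints $-1,0,1$. It equals $|u|$ for $|u|\ge1$, and exceeds $|u|$ by at most $\rho$ elsewhere. Put $\sigma_a=1$ if $|a|=1$, and $\sigma_a=\rho$ otherwise.

For $q=(q_0,\dots,q_m)$ define the $4m+2$ affine functions

$$\ell_{k,a}(q)=\sigma_a\big(q_{k-1}+2^k-\psi_a(q_k)\big),\qquad k=1,\dots,m,$$

$$\ell_-(q)=2^{m+1}+q_m,\qquad\ell_+(q)=2^{m+1}-q_m .$$

We call $k$ the *level* of $\ell_{k,a}$, and write $\ell_j$ for any of these functions. Note that $\|\nabla\ell_j\|_1\le2$.

The path is given, for $0\le\tau\le2^{m+2}$, by

$$q_m(\tau)=\tau-2^{m+1},\qquad q_{k-1}(\tau)=\psi(q_k(\tau))-2^k .$$

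On it all $\ell_j$ are nonnegative and $|q_k|\le2^{k+1}$. At both ends, $q_k=2^{k+1}$ for every $k<m$.

Let $\tau_0<\dots<\tau_T$ be the numbers $0$, $2^{m+2}$, and $4i-1,\,4i,\,4i+1$ for $1\le i<2^m$. Then $T=3\cdot2^m-2$ and $\tau_{t+1}-\tau_t\le3$. Put $v^t=q(\tau_t)$ and $I_t=\{j:\ell_j(v^t)=0\}$.

**Lemma 4**

(a) The path is affine on $[\tau_t,\tau_{t+1}]$, with a derivative $g^t$ satisfying $g_m^t=\|g^t\|_\infty=1$. The set $E_t$ of indices whose functions vanish on this edge consists of one index from each level.

(b) There are indices $i_t,j_t$ with $I_t=E_t\cup\{i_t\}$ and $I_{t+1}=E_t\cup\{j_t\}$. Here $i_0$ is $-$ and $j_{T-1}$ is $+$. If $j\notin I_t$, then $\ell_j(v^t)\ge\rho^2$.

(c) For $0<t<T$, the indices $i_t$ and $j_{t-1}$ have the same level, the other members of $I_t$ have slope $\pm1$, and $\rho^2\le\nabla\ell_{i_t}^Tg^t\le2\rho$.

(d) For every $q$, we have $\|q-v^t\|_\infty=O(\rho^{-2})\max_{j\in I_t}|\ell_j(q)|$.

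Proof: Let $\bar q(\tau)$ be the path obtained with $|\cdot|$ in place of $\psi$. By downward induction, $\bar q_k$ has slopes $\pm1$, and $|\bar q_k(\tau)|$ is the distance from $\tau$ to the nearest odd multiple of $2^{k+1}$. Each number $4i$ with $1\le i<2^m$ is such a multiple for exactly one $k\ge1$, and $\bar q_k$ changes sign there.

If $|\tau-4i|\le1$, then $|\bar q_l|\ge3$ for every other $l\ge1$. Hence $q_l=\bar q_l$ for $l\ge k$, and $|q_l-\bar q_l|\le\rho$ for $l<k$. Outside these intervals $q=\bar q$. It follows that the path breaks only at the $\tau_t$. At an interior vertex, one of $q_1,\dots,q_m$ passes through a breakpoint of $\psi$ with speed one, and the others have modulus at least $2$.

This proves (a) and the descriptions of the sets $I_t$. If $u\in\{0,\pm1\}$ or $|u|\ge2$, each nonzero difference $\psi(u)-\psi_a(u)$ is at least $\rho$. The nonzero values of $\ell_\pm$ at vertices are at least $3$. This completes (b).

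If the slope in use changes from $a$ to $a'$ at $v^t$, then $\nabla\ell_{i_t}^Tg^t=\sigma_a|a-a'|$. This is $\rho$, $\rho(2-2\rho)$, or $\rho^2$, which proves (c).

For (d), let $e$ be the maximum in question and let $\delta=q-v^t$. At an interior vertex, the two functions of the same level $k$ have slopes differing by at least $\rho$ and factors $\sigma_a\ge\rho$. They give $|\delta_k|,|\delta_{k-1}|=O(\rho^{-2}e)$. At an end vertex, $|\delta_m|\le e$. Each remaining level $l$ gives $|\delta_{l-1}\pm\delta_l|\le e$ for one of the two signs. Since $m\le\rho^{-2}$, (d) follows. ∎

### 2.2 A Quadratic Program Which Follows the Path

Let $h(q)=-q_m+\frac12\mu\|q\|^2$. Within distance one of the path in the maximum norm, $\mu\|q\|_1\le\frac12$, and so

$$\|\nabla h\|_1\le2,\qquad\tfrac12\le-\nabla h^Tg^t\le2\quad\text{for all }t. \tag{5}$$

Introduce a slack variable $w_j\ge0$ for each $\ell_j$, and one more variable $z$. The variables $q$ and $z$ are unbounded for now. For $\xi=(w,q,z)$ put

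$$F(\xi)=\tfrac12\sum_j\big(w_j-\ell_j(q)\big)^2+\tfrac12\Big(z-\sum_jw_j\Big)^2+\varepsilon h(q).$$

Let $A_0$ be the Hessian of $F$. The matrix with rows $\nabla\ell_j^T$ has norm $O(1)$, since its entries are bounded and it has a bounded number of nonzeros in each row and column. Thus $\|A_0\|=O(m)$. If $\xi^TA_0\xi\le1$, then $\|q\|^2$ and $\|w\|^2$ are $O(1/(\varepsilon\mu))$, and $z^2=O(m/(\varepsilon\mu))$. Hence $A_0$ is positive definite, with condition number

$$O\big(m^2/(\varepsilon\mu)\big)=O(m^{74}2^m). \tag{6}$$

Suppose that $\xi$ minimizes $F$ subject only to $w_I=0$. Then $z=\sum w_j$, and $w_j=\ell_j(q)$ for $j\notin I$. The residual of $w_j$ for $j\in I$ is $r_j=\ell_j(q)$, and

$$\sum_{j\in I}r_j\nabla\ell_j=-\varepsilon\nabla h(q). \tag{7}$$

Let $\xi^t$ be this minimizer for $I=I_t$. Comparison with the point having $q=v^t$, $w_j=\ell_j(v^t)$, and $z=\sum w_j$ shows that

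$$F(\xi^t)\le\varepsilon h(v^t). \tag{8}$$

**Lemma 5** Each $\xi^t$ is a stable point, and the following hold there.

(a) $w_j\ge\rho^2/2$ for $j\notin I_t$, and $w_+\ge2$ if $t<T$.

(b) If $t<T$, then $\varepsilon/2\le r_{i_t}\le2\varepsilon/\rho^2$, and $r_j\le8\rho\,r_{i_t}$ for $j\in E_t$.

(c) If $t=0$, then $r_-\le2\varepsilon$ and $r_j<0$ for $j\in E_0$.

(d) If $t=T$, then $r_j<0$ for all $j\in I_T$. In particular, this last point minimizes $F$ subject to $w\ge0$.

Proof: By (8), the convexity of $h$, and (5),

$$\tfrac12\sum_{j\in I_t}\ell_j(q)^2\le2\varepsilon\|q-v^t\|_\infty .$$

Lemma 4(d) then gives $\|q-v^t\|_\infty=O(\varepsilon\rho^{-4})=O(\rho^8)$. This proves (a) and stability, and allows us to use (5) at $q$.

Taking the inner product of (7) with $g^t$ gives

$$r_{i_t}\,\nabla\ell_{i_t}^Tg^t\in[\varepsilon/2,\ 2\varepsilon].$$

Hence $r_{i_0}\in[\varepsilon/2,2\varepsilon]$, and $r_{i_t}\in[\varepsilon/(4\rho),\,2\varepsilon/\rho^2]$ for $0<t<T$. For $t>0$, the inner product with $g^{t-1}$ gives $r_{j_{t-1}}<0$, because $\ell_{j_{t-1}}$ decreases along the preceding edge.

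Let $j$ be any other member of $I_t$. Let $\delta$ be the displacement that raises $\ell_j$ by one and leaves the other functions indexed by $I_t$ unchanged. The equations used for Lemma 4(d) show that the entries of $\delta$ lie in $\{0,\pm1\}$. By (7), $|r_j|=\varepsilon|\nabla h^T\delta|\le2\varepsilon$. This completes (b) for $t>0$.

At an end vertex, if $j$ has level $k$, then $\delta_l=1$ for $l<k$ and $\delta_l=0$ for $l\ge k$. Thus $r_j=-\varepsilon\mu\sum_{l<k}q_l<0$, which proves the remaining assertions. ∎

**Lemma 6** Let $t<T$. If $\xi$ is a stable point with $w_{E_t}=0$ and $F(\xi)<F(\xi^t)$, then $\xi=\xi^{t+1}$.

Proof: Put $e=\max_j|w_j-\ell_j(q)|$. Then $|\ell_j(q)|\le e$ for $j\in E_t$, and $\ell_j(q)\ge-e$ for all $j$.

Let $q'$ be the point of the line through $v^t$ and $v^{t+1}$ with $q'_m=q_m$. At most one member of $E_t$ has $\sigma_a=\rho$, so descending through the levels gives

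$$\|q-q'\|_\infty\le(m+1/\rho)e=O(e/\rho).$$

Along this line, $\ell_{i_t}$ vanishes at $\tau_t$ and has slope at least $\rho^2/3$, while $\ell_{j_t}$ vanishes at $\tau_{t+1}$ and has slope at most $-\rho^2/3$. Both are at least $-O(e/\rho)$ at $q'$. Some point $\tilde q$ of the edge therefore satisfies $\|q-\tilde q\|_\infty=O(e/\rho^3)$.

By (8) and the convexity of $h$,

$$\tfrac12e^2\le\varepsilon\big(h(v^t)-h(q)\big)\le2\varepsilon\|q-v^t\|_\infty\le6\varepsilon+O(\varepsilon e/\rho^3).$$

Hence $e=O(\rho^6)$ and $\|q-\tilde q\|_\infty=O(\rho^3)$.

Let $I=\{j:w_j=0\}$. For $j\in I$ we now have $\ell_j(\tilde q)=O(\rho^3)<\rho^2/2$. The point $\tilde q$ is a convex combination of $v^t$ and $v^{t+1}$, with weight at least $\frac12$ on one of them. By Lemma 4(b), $I$ is contained in $I_t$ or in $I_{t+1}$. Thus $I$ is $E_t$, $I_t$, or $I_{t+1}$.

If $I=E_t$, then (7) gives $\nabla h(q)^Tg^t=0$, contrary to (5). If $I=I_t$, then $\xi=\xi^t$, contrary to hypothesis. ∎

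### 2.3 The Full Problem and Its Scaling Matrix

Let $n\ge6m+4$ and $L=\lfloor n/(6m+4)\rfloor$. We join $L$ copies of the preceding problem so that they are solved one after another.

Copy $s$ has the variables $\gamma^s\xi^{(s)}$, where $0<\gamma<1$. It also has $m$ *guard variables* $\eta_{s,l}\ge0$, whose purpose is to cut the scaled steps short. With $\beta_l=4^{l-m}\beta$ and $\beta>0$, define

$$f=\sum_{s=1}^L\gamma^{2s}F(\xi^{(s)})+2\varepsilon\sum_{s=2}^L\gamma^{2s}w_+^{(s-1)}w_-^{(s)}+\tfrac12\sum_{s=1}^L\sum_{l=1}^m(\eta_{s,l}-\beta_l)^2. \tag{9}$$

Any remaining variables are unbounded, enter through separate terms $\frac12x_j^2$, and start at zero. They never move.

In the variables $\gamma^s\xi^{(s)}$ and $\eta_{s,l}$, the Hessian $A$ is block diagonal with blocks $A_0$ and $1$, apart from a perturbation of norm at most $2\varepsilon\gamma$. We choose $\gamma$ so small that $A$ is positive definite, $\|A\|=O(m)$, and its condition number satisfies (6). We also require

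$$\gamma^2D_1\le D_0, \tag{10}$$

where $D_0$ and $D_1$ are the smallest and largest positive amounts by which $F$ exceeds its constrained minimum at a stable point.

Let $Q$ be the matrix that adds $\omega\sum_l\eta_{s,l}$ to the $z$ variable of copy $s$, for each $s$, and leaves the other variables unchanged. Put

$$M=Q^TAQ,\qquad\bar M=M_{JJ}.$$

This choice of $\bar M$ is Method 1 of [12]. Given $\delta>0$, we take $\omega>0$ so small that the ratio of the extreme eigenvalues of $M^{-1}A$ is at most $1+\delta$.

The $z$ variables always belong to $J$, so $M_{JJ}=Q_{JJ}^TA_{JJ}Q_{JJ}$. It follows that, for a guard variable $\eta$ in $J$ and the variable $z$ of the same copy,

$$(\bar M^{-1}r_J)_\eta=r_\eta-\omega r_z . \tag{11}$$

Neither $A$ nor $M$ depends on $\beta$, which we choose last.

We say that $x$ is in *state* $(s,t)$ if the following hold:

- The copies before $s$ are at the last of the points $\xi^0,\dots,\xi^T$, copy $s$ is at $\xi^t$, and the later copies are at $\xi^0$.
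- Each guard variable with second index $l$ equals $0$ or $\beta_l$, and it equals $\beta_l$ in the later copies.

Such a point is stable. For $s<L$, a point in state $(s,T)$ is also in state $(s+1,0)$.

**Lemma 7** If $\beta$ is sufficiently small and $t<T$, an outer iteration of Algorithm P, S, or S′ leads from state $(s,t)$ to state $(s,t+1)$.

Proof: Let $x^0$ be the starting point. Let $i$ index the slack $w_{i_t}$ of copy $s$, and let $u$ be its residual. By Lemma 5,

$$\gamma^s\varepsilon/2\le u\le2\gamma^s\rho^{10}.$$

In particular $u\ge\gamma^L\varepsilon/2$, so a single $\beta$ can meet the smallness conditions below in all states. We write $r_z$ for the residual of the $z$ variable of copy $s$.

*The initial partition.* In the earlier copies, all zero slacks have negative residuals, by Lemma 5(d) and the sign of the coupling terms in (9). The same is true in the later copies. Indeed, the residual of $w_-$ in a later copy $s'$ is at most $\gamma^{s'}(2\varepsilon-4\varepsilon)$, and Lemma 5(c) covers the others. All these variables are placed in $I$.

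Each coupling term thus has a factor held at zero throughout the iteration. The variables of the later copies that belong to $J$ have zero residuals, and are not coupled to the rest of $J$ by $A$ or $M$. They do not move.

Let $V$ be the set of slacks of copy $s$, indexed by $E_t$, that are placed in $J$. Then $|V|\le m$, and $0\le r_j\le8\rho u$ on $V$. We shall show that they all return to zero and enter $I$.

*The first step.* For small $\beta$, the first direction is $ue_i+\zeta$, where $e_i$ is a coordinate vector and $\|\zeta\|=O(m^{1/2}\rho u)$. This direction is nonnegative, so the step is unobstructed. Since $A_{ii}=2$, its length is

$$\alpha=\tfrac12+O(m^{3/2}\rho).$$

It ends within $O(m^{3/2}\rho u)$ of $\hat x=x^0+\frac12ue_i$, with $0\le x_j\le8\rho u$ on $V$.

Let $U$ be the ball of radius $u/m^2$ about $\hat x$. We have $A_{ji}=1$ for $j\in V$, $A_{zi}=-1$, and $\|A\|=O(m)$. Hence, at iterates in $U$,

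$$r_j\le-u/4\quad(j\in V),\qquad r_z\ge u/4,\qquad\|r_J\|=O(mu). \tag{12}$$

In particular, the inner iteration cannot end in $U$. At such iterates $x_i$ is positive, and by Lemma 5(a) so is every slack that was positive at $x^0$.

We now consider the further steps taken while $V\cap J\ne\emptyset$. We show inductively that they stay in $U$ and keep $x_j\le9\rho u$ on $V$.

*Unscaled steps.* Such a step is a steepest descent step or the second step of Algorithm P. In the latter case the coefficient of the old direction is $O(m^2)$. In both cases (12) gives

$$\|p\|=O(m^2u),\qquad p_j\le-u/8\quad(j\in V\cap J),\qquad a_{cg}=\frac{\|r_J\|^2}{p^TAp}=\Omega(m^{-5}).$$

Thus $a_{max}\le72\rho<a_{cg}$. The step is cut short, and it moves $x$ by $O(m^2\rho u)$.

Its length $a$ is less than one, so a guard variable in $J$ changes from $\eta$ to at least $(1-a)\eta+a\beta_l>0$. As long as the step stays in $U$, the variable that blocks it must therefore belong to $V$.

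*Scaled steps.* After the first step, the guard variables of copy $s$ have values $\alpha\beta_l$ or $\beta_l$. Since $\frac14<\alpha<1$, they lie in $(0,\beta]$ and increase strictly with $l$.

A steepest descent step of length $a<1$ replaces each one in $J$ by $(1-a)\eta_{s,l}+a\beta_l$. By (11), a step along $\bar M^{-1}r_J$ does the same and also subtracts the common positive amount $a\omega r_z$. The strict order and the upper bound $\beta$ are thus preserved among those in $J$. A scaled step of length less than one sends at most one of them to zero.

Suppose one of them is still in $J$. For small $\beta$, its component in $p=\bar M^{-1}r_J$ is at most $\beta-\omega u/4\le-\omega u/8$. Hence $a_{max}\le8\beta/(\omega u)$. On the other hand, $a_{cg}=p^TMp/p^TAp$ has a positive lower bound independent of $\beta$, and $\|p\|\le\|M^{-1}\|\,O(mu)$. For small $\beta$ the step is therefore cut short, has length less than one, and moves $x$ by at most $\rho u/m$. A new cycle then begins with a steepest descent step.

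*Completion of the induction.* Each unscaled step removes a member of $V$ from $J$, and each scaled step is followed by an unscaled one. There are thus at most $m$ steps of each kind, and a guard variable is available at each scaled step. The scaled steps raise a variable of $V$ by at most $\rho u$ in total. The distance from $\hat x$ is always $O(m^3\rho u)=O(u/m^3)$, so the steps stay in $U$.

Consequently all slacks of copy $s$ indexed by $E_t$ reach $I$, where they remain for the rest of the inner iteration.

*The final point.* The iteration ends at a stable point. Because each coupling term has a factor held at zero, every copy is then at a stable point of $F$, and every guard variable is at $0$ or at its value $\beta_l$.

The first step decreased $f$ by at least $u^2/(2\Lambda)$. For small $\beta$ this exceeds $n\beta^2/2$, which bounds the last sum in (9) at $x^0$. Hence $\sum_{s'\le s}\gamma^{2s'}F(\xi^{(s')})$ has strictly decreased. The terms with $s'<s$ started at their minima, so $F(\xi^{(s)})$ has decreased. Lemma 6 gives $\xi^{(s)}=\xi^{t+1}$.

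The gain from copy $s$ is at most $\gamma^{2s}D_1$. Moving an earlier copy to a different stable point would cost at least $\gamma^{2s-2}D_0$. By (10), the earlier copies end where they began. ∎

The following result is a consequence of Lemma 7.

**Theorem 2** There are absolute constants $m_0$ and $C$ with the following property. For all $m\ge m_0$, $n\ge6m+4$, and $\delta>0$, there exist

- a problem (1) of order $n$ with $c=0$, $d=\infty$, and $\kappa\le Cm^{74}2^m$,
- a feasible starting point, and
- a symmetric positive definite $M$ for which the extreme eigenvalues of $M^{-1}A$ have ratio at most $1+\delta$,

such that Algorithm P, and Algorithms S and S′ with $\bar M=M_{JJ}$, all satisfy

$$N\ge\Big\lfloor\frac n{6m+4}\Big\rfloor\,2^m .$$

Proof: Start in state $(1,0)$. By Lemma 7, each algorithm makes at least $LT\ge L2^m$ outer iterations on (9).

Every step lies in the bounded set on which $f$ does not exceed its initial value. We may therefore give the unbounded variables finite lower bounds that are never reached, without changing any step. Translating all lower bounds to zero changes neither $A$ nor $M$. ∎

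**Corollary** Fix $\delta>0$ and one of the three algorithms. Let $N(n,K)$ be the largest value of $N$ over all linear complementarity problems of order $n$ with $\kappa\le K$ and all feasible starting points. For S and S′, take the maximum also over all scalings $\bar M=M_{JJ}$ with $M$ as in the last item of Theorem 2. If $K$ exceeds an absolute constant and $n\ge6\log_2K+4$, then

$$\Omega\Big(\frac{nK}{(\log K)^{75}}\Big)\le N(n,K)\le1+n(4K+1).$$

With no restriction on $\kappa$, and for all sufficiently large $n$,

$$2^{\lfloor(n-4)/6\rfloor}\le N(n,\infty)\le2^n .$$

Proof: The upper bounds come from Theorem 1 and from the number of stable points. For the first lower bound, assume $C\ge1$ and take the largest $m$ with $Cm^{74}2^m\le K$. Then $m\le\log_2K$ and $2^m=\Omega(K/(\log K)^{74})$, while $\lfloor n/(6m+4)\rfloor=\Omega(n/\log K)$. For the second, take $m=\lfloor(n-4)/6\rfloor$. ∎

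## 3. Alternate Algorithms and Earlier Bounds

The earlier termination bounds that we know for Algorithms P and S count faces; see [12] and [4, Chapter 5]. Dostál and Schöberl [5] changed the rules for fixing and releasing variables. For problems with lower bounds they obtained finite termination and a linear rate governed by $\kappa$. Kružík and Horák [10] study the use of O'Leary's scaling in algorithms of that family. Inequality (4) shows that the outer iteration of Polyak's original algorithm already has a rate $1-\Omega(1/\kappa)$.

Fujishige, Kitahara, and Végh [6] consider the minimization of $\|Bx-b\|$ by alternating a first order step with descent to a stable point. For $x\ge0$, square $B$, and projected gradient steps, their Theorem 4.1 gives

$$O\big(n^3\chi^2\|B\|^2\log(n+\chi)\big)$$

outer iterations. Here $\chi$ is the largest ratio of the moduli of two nonzero entries in a vector of minimal support in the null space of $(B\ \ {-I})$. Their proof combines a linear rate with the fact that variables successively leave their bounds for good. Lemmas 1 and 2 develop this idea, and the charging argument removes the logarithm.

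If $B$ is nonsingular and $A=B^TB$, the vectors $(B^{-1}e_j,e_j)$ have minimal support. Hence $\|B^{-1}\|\le n\chi$ and $\kappa\le n^2\chi^2\|B\|^2$. The one-sided part of Theorem 1 uses only the first steepest descent step and the subsequent descent to a stable point. It therefore applies to their method and improves their bound in this case. Their analysis does not treat two-sided bounds, but it allows singular matrices, which ours does not.

De Loera, Haddock, and Rademacher [3] proved that Wolfe's minimum norm point method takes exponential time with the minimum norm insertion rule. That method admits one variable at a time and solves each subproblem directly. The algorithms considered here release all eligible variables together, and the conjugate gradient trajectory decides which are fixed again. Lemma 7 handles these two features. Lemmas 5 and 6 alone show that the rule of Lawson and Hanson [11], which releases only the variable of largest residual, also takes exponentially many iterations when started at $\xi^0$.

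These lower bounds concern particular algorithms. For rational data, problem (1) can be solved in polynomial time by other means, and Granot and Skorin-Kapov [7] give a method whose number of arithmetic steps does not depend on the linear term or the bounds.

## 4. Discussion and Conclusions

In the range stated in the Corollary, the worst case number of outer iterations of Polyak's algorithm is $n\kappa$, up to a power of $\log\kappa$. The same is true of O'Leary's algorithm on linear complementarity problems. A good scaling matrix speeds the solution of each linear system, but no bound polynomial in $n$ and the condition number of $M^{-1}A$ can hold for the whole algorithm.

The factor $\kappa$ in the outer count can be removed by spending more work on the release of variables. If $\lambda$ and $\Lambda$ are known, $k$ accelerated projected gradient steps from a feasible point multiply $\Delta$ by at most $2(1-\kappa^{-1/2})^k$; this follows from [1, Theorem 10.42] and (2). Suppose that $\lceil\kappa^{1/2}\ln(2\kappa+2)\rceil$ such steps precede each outer iteration. Then $\Delta(x')\le\Delta(x)/(\kappa+1)$, so (3) holds with $\theta=\kappa$ by Lemma 1. Lemma 2 gives $N\le2\nu+1$.

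Three questions are not settled here. Theorem 1 does not cover the unaltered Algorithm S with two-sided bounds. Theorem 2 uses a specially constructed $M$, and makes no assertion about prescribed scalings such as SSOR or incomplete Cholesky factorization. Finally, the near sharpness concerns outer iterations only, and we do not know the correct order of the total number of inner steps.
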